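# The Price of Uncoordinated Exploration in Factored-Reward Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward of a system is the product of the outputs of $d$ components, an experiment on one component is cheaper while the others are experimenting too. We determine how much communication is needed to exploit this. Each component may be an arbitrary structured Gaussian bandit, and we compare, instance by instance, with the optimal asymptotic regret of a centralized learner. Without communication, the best achievable ratio is exactly
$$\rho_d=\frac{(1+\sqrt{d-1})^2}{1+2\sqrt{d-1}}\sim\frac{\sqrt d}{2}$$
for $d\ge13$, and it is within a factor $e/(e-1)$ of this value for smaller $d$. With a broadcast taking $m\ge2$ values, the best ratio is $\Theta(d^{1/m}/\log(2d^{1/m}))$. Hence $\log_2\log d\pm O(1)$ bits, over the entire horizon, are necessary and sufficient for a constant ratio. Our communication-free algorithm loses nothing when the components are unstructured, and it also handles every monotone supermodular multilinear reward without knowing it.

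## 1. Introduction

Consider a production line whose yield is the product of the yields of its stages. Each stage is tuned by an engineer who sees only its output. She can learn slowly, through small adjustments that barely affect production, or quickly, through a test that ruins the batch. Working alone, she may prefer the adjustments. However, a batch can be ruined only once, so if many stages need testing they should all test the same batches. Her best experiment therefore depends on what the others have to learn, which she does not know.

Mussi et al. (2024) introduced Factored-Reward Bandits (FRBs) to model product rewards with observable factors. Their components are unstructured bandits. They show that the optimal logarithmic regret requires bad arms of different components to be played together. Their decentralized algorithm, `F-UCB`, empirically loses a factor linear in $d$, while their centralized algorithm, `F-Track`, is asymptotically optimal. They conclude that coordination is necessary, and they leave rewards other than the product open.

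This raises a quantitative question: *how much information must be sent to the components, and how much regret is lost if less is sent?* We answer it for components with arbitrary structure. For unstructured components, a common clock is enough. In general, silence has a polynomial price, which a very short message reduces to a constant.

**Contributions**

- In Section 2, we define structured FRBs and the price $P_d(m)$ of being limited to $m$ possible messages.
- In Section 3, we prove that $P_d(1)\ge\rho_d$ (Theorem 3.2), that individually optimal components can lose a factor $d$ (Proposition 3.3), and a lower bound for every $m$ (Theorem 3.4). All three hold for two-dimensional linear components with three arms.
- In Section 4, we design `F-Silent`, which gives $P_d(1)=\rho_d$ for $d\ge13$ (Theorem 4.2). It matches `F-Track` on unstructured components (Theorem 4.3) and extends beyond the product (Theorem 4.4).
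- In Section 5, we design `F-Broadcast`, which matches the lower bound up to a universal constant for all $d,m\ge2$ (Theorem 5.1).

Appendix A contains the examples, Appendix B discusses related work, and Appendix C contains all proofs.

## 2. Structured Factored-Reward Bandits

**Problem Formulation** Write $[k]=\{1,\dots,k\}$. There are $d\ge2$ components. Component $i$ has $k_i\ge2$ arms and an unknown mean vector $\mu_i$ in a known set $\Theta_i\subseteq[0,\infty)^{k_i}$. At round $t\in[T]$, an action vector $\mathbf a(t)\in\mathcal A=\prod_i[k_i]$ is played. Component $i$ outputs $x_i(t)=\mu_{i,a_i(t)}+\epsilon_i(t)$, where the noises are independent $\mathcal N(0,\sigma^2)$. The reward is $\prod_ix_i(t)$. The horizon is known, as for `F-Track`, and we set $L=\log T$.

Let $a_i^*$ be a best arm of component $i$, let $\mu_i^*$ be its mean, and let $\mu^*=\prod_i\mu_i^*$. The regret is $R_T=\sum_t\Delta_{\mathbf a(t)}$, where $\Delta_{\mathbf a}=\mu^*-\prod_i\mu_{i,a_i}$. When $\mu^*>0$, we use the *relative gaps* $g_{i,j}=1-\mu_{i,j}/\mu_i^*$. With $g_{\mathbf a}=(g_{i,a_i})_i$,
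$$\Delta_{\mathbf a}=\mu^*c(g_{\mathbf a}),\qquad c(g)=1-\prod_i(1-g_i).$$
We write $N_{i,j}$ for the number of pulls of arm $j$ of component $i$. An algorithm is *consistent* if $\mathbb E[R_T]=o(T^p)$ for all $p>0$ and all $\boldsymbol\mu\in\prod_i\Theta_i$.

**The Centralized Benchmark** Define
$$\mathrm{Alt}_i(j)=\{\lambda\in\Theta_i:\lambda_j<\max_l\lambda_l\},\qquad \Lambda_i=\{\lambda\in\mathrm{Alt}_i(a_i^*):\lambda_{a_i^*}=\mu_i^*\}.$$
An instance is *regular* if, for every $i$, the arm $a_i^*$ is unique, and every $\lambda$ in the closure of $\mathrm{Alt}_i(a_i^*)$ with $\lambda_{a_i^*}=\mu_i^*$ lies in the closure of $\Lambda_i$. The second condition is automatic for finite sets and for cones, including unstructured, linear, sparse and unimodal models (Appendix A.1).

For a regular instance, let
$$K_i=\Big\{(\eta_j)_{j\ne a_i^*}\ge0:\ \sum_j\eta_j(\mu_{i,j}-\lambda_j)^2\ge2\sigma^2\quad\forall\lambda\in\Lambda_i\Big\}.$$
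The $i$-th *marginal* of a joint allocation $(\eta_{\mathbf a})_{\mathbf a\ne\mathbf a^*}\ge0$ has entries $\sum_{\mathbf a:a_i=j}\eta_{\mathbf a}$, for $j\neq a_i^*$. Set
$$C(\boldsymbol\mu)=\min\Big\{\sum_{\mathbf a\ne\mathbf a^*}\eta_{\mathbf a}\Delta_{\mathbf a}:\ \text{the $i$-th marginal of $\eta$ is in $K_i$ for all } i\Big\}.\tag{1}$$
This is the program of Graves and Lai (1997). For $\Theta_i=[0,\infty)^{k_i}$, it is the linear program of Mussi et al. (2024, Theorem 3.3).

**Learning Problem** In an *$m$-message algorithm*, the components share a clock and a random seed. A coordinator sees the seed and all past actions and observations. It broadcasts symbols at rounds fixed in advance, and the whole sequence of symbols is one of $m$ possible strings. The action $a_i(t)$ depends only on the seed, the symbols sent so far, and the past of component $i$. In particular, components do not see the product. We call the algorithm *silent* if $m=1$.

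**Definition 2.1** (Price). $P_d(m)$ is the infimum of the numbers $\rho$ with the following property. For all $\sigma,\Theta_1,\dots,\Theta_d$, some consistent $m$-message algorithm satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le\rho\,C(\boldsymbol\mu)\quad\text{at every regular }\boldsymbol\mu.\tag{2}$$

## 3. Regret Lower Bounds

We first record that (1) is the right benchmark. The argument is standard, and we include it for completeness.

**Theorem 3.1** (Centralized Regret). *At every regular instance, every consistent algorithm has $\liminf_T\mathbb E[R_T]/\log T\ge C(\boldsymbol\mu)$. A consistent centralized algorithm satisfies (2) with $\rho=1$.*

### 3.1. Lower Bound without Communication

**Theorem 3.2** (Silent Lower Bound). *For every $d\ge2$, $P_d(1)\ge\rho_d$.*

*Proof Sketch.* In units of $\log T$, a component can either explore slowly at total cost $1$, or destroy the reward for a duration $1+\sqrt{d-1}$. It cannot tell whether it is the only component with something to learn, or one of $d-1$ that could share the destructive rounds of another. Balancing the two cases gives $\rho_d$. □

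One might instead run an asymptotically optimal algorithm on each component. This is much worse, however well the components synchronize.

**Proposition 3.3** (Individually Optimal Components). *For every $\delta>0$, there are classes $\Theta_i$ and a regular instance with $C(\boldsymbol\mu)>0$ such that the following holds. If each component of a silent algorithm is consistent and asymptotically optimal for its own bandit, then $\liminf_T\mathbb E[R_T]/\log T\ge(d-\delta)C(\boldsymbol\mu)$.*

### 3.2. Lower Bound with Communication

A single bit separates the two cases above. Yet it does not improve the exponent $1/2$, because different components may need experiments of very different lengths.

**Theorem 3.4** (Lower Bound with Messages). *For $d,m\ge2$ and $r=d^{1/m}$,*
$$P_d(m)\ge\frac{r}{2560\log_2(2r)}.$$

*Proof Sketch.* We build instances indexed by an integer $s$, in which the destructive experiment should last about $2^s$. A message that is good for $s$ is bad for $s+v$, for every $v$ in a long interval. A counting argument shows that $m$ messages leave a fraction of order $1/\log r$ of the indices uncovered. □

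## 4. An Optimal Algorithm without Communication

We follow the estimate, track and test scheme of Lattimore and Szepesvári (2017), which `F-Track` also uses. What is new is the choice of the allocation to track.

Let $t_0=\lceil\sqrt L\rceil$ and $\tau=L^{-1/8}$. Given estimates $\hat\mu_i\ge0$, let $\hat a_i$ be a best estimated arm and let $\hat g_{i,j}\in[0,1]$ be the estimated relative gaps (all zero if $\hat\mu_i=0$). With the convention $\eta_{\hat a_i}=L$ in the sum, define the compact convex set
$$\hat K_i=\Big\{\eta\in[0,L]^{[k_i]\setminus\{\hat a_i\}}:\ \sum_{j\in[k_i]}\eta_j\big(|\lambda_j-\hat\mu_{i,j}|-\tau\big)_+^2\ge2\sigma^2\quad\forall\lambda\in\mathrm{Alt}_i(\hat a_i)\Big\}.$$

The *sorted schedule* of $\eta\in\hat K_i$ runs in continuous time $s>0$. It plays the arms $j\ne\hat a_i$ for durations $\eta_j$, in non-increasing order of $\hat g_{i,j}$, and then plays $\hat a_i$ forever. Let $G_\eta(s)$ be the estimated gap of the arm played at time $s$. For $b\ge0$ and $\psi:[0,1]\to[0,\infty)$, set
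$$F_i(b)=\min_{\eta\in\hat K_i}\int_b^\infty G_\eta(s)\,ds,\qquad \langle\psi\rangle_i=\min_{\eta\in\hat K_i}\sum_{j\ne\hat a_i}\eta_j\psi(\hat g_{i,j}).$$
Thus $F_i(b)$ is what component $i$ would pay if its first $b$ units of time were free.

**Algorithm 1: template for component $i$.**

1. Play the arms in rotation for $t_0$ rounds. Let $\hat\mu_i$ be the positive part of the vector of sample means.
2. Choose a *budget* $b_i\ge0$. Among the minimizers defining $F_i(b_i)$, take one of least total duration. Let $\alpha_i$ be its sorted schedule. If $\hat K_i=\emptyset$, let $\alpha_i\equiv\hat a_i$.
3. Play the arms in rotation for $t_0$ more rounds. Then play $\alpha_i(t/L)$ for $t=1,\dots,\lceil L^3\rceil$.
4. If $\hat K_i\ne\emptyset$ and the sample means of step 3 are within $\tau$ of $\hat\mu_i$ in every coordinate, play $\hat a_i$ until the end. Otherwise, run UCB from scratch.

### 4.1. The Choice of the Budget

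Let $n=\sqrt{d-1}$, $u=1/(n+1)$, $\gamma=1/(2n+1)$ and $\rho=\rho_d$. Then
$$\gamma=\rho u^2,\qquad1+\gamma=2\rho u,\qquad\rho=1+n^2\gamma.\tag{3}$$
Define two distortions of the gaps:
$$h(g)=\begin{cases}\rho g&g\le u,\\ 1+\gamma-\gamma/g&g\ge u,\end{cases}\qquad q(g)=\begin{cases}\dfrac{g(1-\rho g)}{1-g}&g\le u,\\ \gamma&g\ge u.\end{cases}$$
`F-Silent` is Algorithm 1 with
$$b_i=\langle h\rangle_i-\langle q\rangle_i.\tag{4}$$
Each component solves three convex programs in its own $k_i-1$ variables. It knows nothing about the other components except their number.

**Lemma 4.1** (Two Simultaneous Guarantees). *The budget (4) is non-negative, and*
$$F_i(b_i)\le\langle q\rangle_i,\qquad b_i+F_i(b_i)\le\langle h\rangle_i.$$

The first bound applies when another component pays for the initial period. The second applies when component $i$ pays for it. The two minima on the right may be attained at unrelated points of $\hat K_i$, but one allocation meets both bounds.

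### 4.2. Regret Analysis

**Theorem 4.2** (Exact Price of Silence). *`F-Silent` is consistent. It satisfies (2) with ratio $\rho_d$ if $d\ge13$, and with ratio $\frac e{e-1}\rho_d$ for all $d\ge2$. In particular,*
$$P_d(1)=\rho_d=\tfrac12\sqrt d+\tfrac34+o(1)\qquad(d\ge13).$$

*Proof Sketch.* Charge the initial period to the component $i$ with the largest budget. Lemma 4.1 bounds the total cost by $\langle h\rangle_i+\sum_{l\ne i}\langle q\rangle_l$. We evaluate these minima at the marginals of the centralized optimum and use the inequality $h(g_i)+\sum_{l\ne i}q(g_l)\le\rho_dc(g)$. □

The price comes from deciding which experiments to run. Unstructured components face no such decision.

**Theorem 4.3** (Unstructured Components). *If each $\Theta_i$ is a Cartesian product of intervals, then `F-Silent` has $\mathbb E[R_T]/\log T\to C(\boldsymbol\mu)$ at every regular instance.*

Thus the coordinated arrangement of Mussi et al. (2024) can be realized without exchanging any information.

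### 4.3. Other Aggregation Functions

Let the reward be $f(x_1(t),\dots,x_d(t))$, where $f$ is multilinear. Its mean is then $f$ evaluated at the means. Define $\Delta_{\mathbf a}$ and the regret accordingly, and let $C_f(\boldsymbol\mu)$ be the value of (1).

**Theorem 4.4** (Supermodular Rewards). *Let $\Theta_i\subseteq[0,1]^{k_i}$, and suppose that $\partial_if\ge0$ and $\partial_i\partial_lf\ge0$ on $[0,1]^d$ for all $i,l$. Let $\boldsymbol\mu$ be regular, with $\partial_if(\mu_1^*,\dots,\mu_d^*)>0$ for all $i$. Then every consistent algorithm has $\liminf_T\mathbb E[R_T]/\log T\ge C_f(\boldsymbol\mu)$, while `F-Silent`, which does not know $f$, has*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le2\rho_d\,C_f(\boldsymbol\mu).$$
*If each $\Theta_i$ is a product of intervals, the factor $2\rho_d$ can be replaced by $1$.*

One example is the total revenue of several production lines that share some stages.

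## 5. An Optimal Algorithm with One Broadcast

The right common budget is a real number with unbounded range. The coordinator sends only a rounded logarithm of it, modulo $m$. A component that decodes this wrongly has so little to learn that its error is harmless.

Let $r=d^{1/m}$ and $\ell=\lceil\log_2r\rceil$. Draw $U$ uniformly from $[\ell]$ using the shared seed. For $J\in[m]$, let
$$B_J=\{0\}\cup\{2^{U+\ell(J+mz)}:z\in\mathbb Z\}.$$

**Algorithm 2: the budgets of `F-Broadcast`.**

1. After round $t_0$, the coordinator computes $W=\min\{b\ge0:\sum_iF_i(b)\le b\}$.
2. It finds the smallest $\bar b\ge W$ in $\bigcup_JB_J$ and broadcasts a $J$ with $\bar b\in B_J$. If some $\hat K_i$ is empty, it broadcasts $J=1$.
3. Component $i$ uses in Algorithm 1 the smallest $b_i\in B_J$ with $F_i(b_i)\le b_i$.

**Theorem 5.1** (Price with Messages). *For $d,m\ge2$ and $r=d^{1/m}$, `F-Broadcast` is consistent and satisfies (2) with ratio $38r/\log_2(2r)$. Therefore,*
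$$\frac1{2560}\cdot\frac r{\log_2(2r)}\le P_d(m)\le38\cdot\frac r{\log_2(2r)}.$$

*Proof Sketch.* Every component chooses either $\bar b$ or a budget of at most $\bar b/d$. The components of the second kind cost at most $\bar b$ together. The random shift controls the rounding of $W$. □

One bit therefore gives the price $\Theta(\sqrt d/\log d)$, and two bits give $\Theta(d^{1/4}/\log d)$. The price stays bounded as $d\to\infty$ if and only if $m=\Omega(\log d)$.

## 6. Discussion and Conclusions

Coordination in FRBs involves two decisions. Deciding *when* to explore needs only a clock. Deciding *which experiments to run* costs a factor $\rho_d$ without communication, and about $\log_2\log d$ broadcast bits reduce this to a constant. Neither quantity depends on the numbers of arms, the gaps or the horizon.

Our guarantees are asymptotic in $T$, and they assume Gaussian noise and a known horizon. We count only the bits sent by the coordinator. We make no running-time claim for arbitrary sets $\Theta_i$. For $2\le d\le12$, we determine $P_d(1)$ only within a factor $e/(e-1)$, and its exact value remains open.

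## A. Examples

### A.1. Regular Instances

Assume that $a_i^*$ is unique, so that $\mu_i^*>0$. If $\Theta_i$ is finite, the closure condition is trivial. If $\Theta_i$ is closed under positive scaling, rescale each point of an approximating sequence so that its $a_i^*$-th coordinate equals $\mu_i^*$. The scaling factors tend to $1$, so the condition holds. It also holds for $\Theta_i=[0,1]^{k_i}$ when $\mu_i^*<1$, since a coordinate tied with $\mu_i^*$ can be raised slightly.

### A.2. The Hard Components

We adapt the three-armed example of Lattimore and Szepesvári (2017). For $\beta\ge1$ and $0<\varepsilon<1$, let $\kappa=\sqrt{\beta\varepsilon}\ge\varepsilon$ and
$$\Theta(\beta,\varepsilon)=\{(y,\ (1-\varepsilon)y+\kappa z,\ z):y,z\ge0\}.$$
This is a cone. We use two kinds of parameters.

*Flexible, of scale $\varphi>0$.* Take $z=0$ and $y^2=2\sigma^2/(\varepsilon\varphi)$. The relative gaps are $(0,\varepsilon,1)$. The set $\Lambda_i$ consists of the parameters $(y,z')$ with $z'>\varepsilon y/\kappa$. Hence
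$$K_i=\{\eta\ge0:\varepsilon\eta_2+\eta_3/\beta\ge\varphi\}.\tag{5}$$
The component can use arm 2 at total relative cost $\varphi$, or arm 3 for a duration $\beta\varphi$.

*Rigid, of scale $\varphi>0$.* Assume $\kappa<1$, and take $y=0$ and $z>0$. The relative gaps are $(1,1-\kappa,0)$. The set $\Lambda_i$ consists of the parameters $(y',z)$ with $y'>(1-\kappa)z/(1-\varepsilon)$. We choose $z$ so that
$$K_i=\{\eta\ge0:\eta_1+(1-\varepsilon)^2\eta_2\ge\varphi\}.\tag{6}$$

If $j$ flexible components play arm 2 in a round, then
$$c(g_{\mathbf a})\ge1-(1-\varepsilon)^j\ge\frac{j\varepsilon}{1+d\varepsilon}.\tag{7}$$

## B. Additional Related Works

**Structured Bandits** The benchmark and the change of measure are due to Lai and Robbins (1985) and Graves and Lai (1997). Centralized algorithms attain such bounds under various regularity conditions (Lattimore and Szepesvári, 2017; Combes et al., 2017; Dong and Ma, 2023). Proposition 3.3 limits any use of such algorithms component by component.

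The closest work is Mussi et al. (2024), from which we take the sorted arrangement. The function $F_i$ is a structured analogue of the oracle regret after free exploration in Hou et al. (2026), whose oracle also plays the worst arms first.

**Decentralized Bandits** Proutiere and Wang (2019) match the centralized constant when players share arms and can collide. Chang et al. (2021) and Chang and Lu (2023) study players whose feedback depends on the joint action. Our components have separate parameters and separate feedback, so none can learn what another needs to explore.

**Optimization with Local Information** Papadimitriou and Yannakakis (1993) study competitive ratios for agents that each see part of a linear program. Counting the bits broadcast by an informed coordinator follows Cummings et al. (2016). They give protocols for bounded separable convex programs, with message length governed by the number of coupling constraints. We need a multiplicative guarantee over an unbounded range of scales.

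The choice in (5) resembles renting versus a group purchase, whose online version is studied by Wang et al. (2025). Randomly shifted geometric grids are standard in online bidding (Chrobak et al., 2008).

## C. Proofs and Derivations

A schedule $\alpha_i:(0,\infty)\to[k_i]$ is *admissible* if:

- it is a step function with at most $|\mathcal A|$ pieces;
- it equals $\hat a_i$ after time $L\sum_lk_l$;
- the durations of the arms $j\ne\hat a_i$ form a vector of $\hat K_i$.

Sorted schedules are admissible. When all $\hat K_i$ are non-empty, define
$$V=\int_0^\infty c(\hat g_{\boldsymbol\alpha(s)})\,ds,\qquad \hat C=\min\Big\{\sum_{\mathbf a\ne\hat{\mathbf a}}\eta_{\mathbf a}c(\hat g_{\mathbf a}):\ \eta\ge0\text{ has $i$-th marginal in }\hat K_i\ \ \forall i\Big\}.$$
By Lemma C.2, each upper bound reduces to comparing $V$ with $\hat C$. We will use
$$\min\{1,\|g\|_1\}\le\tfrac e{e-1}\,c(g),\tag{8}$$
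which follows from $c(g)\ge1-e^{-\|g\|_1}$. To make all selections measurable, one may round $\hat\mu_i$ to multiples of $1/T$. This affects none of the arguments.

### C.1. Proofs of the Theorems

**Proof of Theorem 3.1.** Suppose that the lower limit is finite. Since $\Delta_{\mathbf a}>0$ for $\mathbf a\ne\mathbf a^*$, there is a subsequence attaining it along which the expected number of pulls of each such $\mathbf a$, divided by $L$, converges to some $\eta_{\mathbf a}$. By Lemma C.1, $\eta$ is feasible in (1). This proves the lower bound.

For the upper bound, replace step 2 of Algorithm 1 by playing in turn the action vectors of a minimizer defining $\hat C$. If some $\hat K_i$ is empty, use zero budgets instead. The schedules are admissible and $V=\hat C$, so Lemma C.2 applies. □

**Proof of Theorem 3.2.** Let $\rho'$ have the property in Definition 2.1 with $m=1$. Take every $\Theta_i=\Theta(\beta,\varepsilon)$, with $\beta=n+1$ and $\varepsilon<1/\beta$. Fix a consistent silent algorithm with ratio $\rho'$.

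When component $i$ is flexible of scale $1$, let $X_i=\varepsilon\mathbb E[N_{i,2}]/L$ and $Y_i=\mathbb E[N_{i,3}]/L$. By silence, these numbers do not depend on the other parameters.

First, let all other components be flexible of scale $\delta$. Using arm 2 in turns shows that $C(\boldsymbol\mu)\le\mu^*(1+d\delta)$. Since $c(g)\ge g_i$, letting $\delta\to0$ gives $\limsup(X_i+Y_i)\le\rho'$. Lemma C.1 and (5) give $\liminf(\beta X_i+Y_i)\ge\beta$. Subtracting,
$$\liminf_TX_i\ge\frac{\beta-\rho'}{\beta-1}.\tag{9}$$

Second, let component 1 be rigid of scale $\beta$, and let the others be flexible of scale $1$. Playing $(1,3,\dots,3)$ for a duration $\beta$ is feasible, so $C(\boldsymbol\mu)\le\mu^*\beta$. Consider a round in which $j$ flexible components play arm 2. Using $c\ge1-\kappa$ when $a_1\ne3$, and (7) otherwise,
$$c(g_{\mathbf a})\ge\frac{1-\kappa}{1+d\varepsilon}\big(\mathbf 1\{a_1\ne3\}+j\varepsilon\big).$$
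Lemma C.1 and (6) give $\liminf\mathbb E[N_{1,1}+N_{1,2}]/L\ge\beta$. Together with (9),
$$\rho'\beta\ge\frac{1-\kappa}{1+d\varepsilon}\Big(\beta+n^2\,\frac{\beta-\rho'}{\beta-1}\Big).$$
Letting $\varepsilon\to0$ yields $\rho'(n+1)\ge n+1+n(n+1-\rho')$. That is, $\rho'\ge(n+1)^2/(2n+1)$. □

**Proof of Proposition 3.3.** Let all components be flexible of scale $1$ in $\Theta(\beta,\varepsilon)$, with $\beta>1$. Individual optimality gives $\limsup(X_i+Y_i)\le1$. As in (9), it follows that $\liminf X_i\ge1$. By (7), $\liminf\mathbb E[R_T]/L\ge\mu^*d/(1+d\varepsilon)$. Playing $(3,\dots,3)$ shows that $C(\boldsymbol\mu)\le\mu^*\beta$. Take $\beta$ close to $1$ and $\varepsilon$ small. □

**Proof of Theorem 3.4.** If $r<32$, the claim follows from $P_d(m)\ge1$. Otherwise, set
$$\ell=\lfloor\log_2r\rfloor-4\ge1,\qquad p=m(\ell+1),\qquad D=p-\ell,\qquad\varepsilon=1/d.$$

*Part 1: The instances.* For each integer $v\in[\ell,D]$, let $\beta_v=2^{(D+v)/2}$. Partition the components into blocks $H_v$ with $|H_v|\ge4m2^\ell\beta_v$. This is possible because
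$$\sum_v\lceil4m2^\ell\beta_v\rceil\le\frac{5m2^{\ell+D}}{1-2^{-1/2}}\le18m\,2^p\le2^{m(\ell+4)}\le d.$$
The components of $H_v$ have class $\Theta(\beta_v,\varepsilon)$. For $s\in\mathbb Z$, *type* $(s,v)$ is the flexible parameter of scale $2^{s+v}/\beta_v$ in this class.

An instance is specified by $s\in[p]$ and one component $I_v\in H_v$ per block. Component $I_v$ has type $(s,v)$, and the rest of $H_v$ has type $(s-v,v)$. A feasible allocation lets all components other than the $I_v$ play arm 3 together for a duration $2^s$, and lets each $I_v$ use arm 2 in turn. Hence
$$0<C(\boldsymbol\mu)/\mu^*\le2^s+\sum_v2^{s-(D-v)/2}\le5\cdot2^s.\tag{10}$$

*Part 2: Each message suits few indices.* Fix a consistent $m$-message algorithm and a horizon. Let $\omega$ collect the seed and all noises. Given $\omega$, a type and a message string $J$, the entire run of a component is determined. Its actual run is the one for the string actually sent.

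Say that $i\in H_v$ *tests* under $(s,v,J)$ if its run with type $(s,v)$ and message $J$ has $N_{i,3}\ge2^{s+v}L/4$. Call $(s,v,J)$ *lazy* if at least $|H_v|/(2m)$ components of $H_v$ do not test. Let $A_J$ be the set of $s\in[p]$ such that, for every $v$,
$$(s,v,J)\text{ is lazy}\quad\text{and}\quad(s-v,v,J)\text{ is not lazy}.$$
These sets depend on $\omega$, but not on the instance.

No two elements of $A_J$ differ by a number in $[\ell,p-\ell]$. Indeed, if $s$ and $s+v$ both belonged to $A_J$, then $(s,v,J)$ would be both lazy and not lazy. So any two elements are at cyclic distance less than $\ell$ modulo $p$.

We now use the circle argument of Katona (1972). Fix $s_0\in A_J$. Every other element is congruent to $s_0+j$ or to $s_0+j-\ell$ for some $0<j<\ell$. These two residues are at cyclic distance $\ell$, since $p\ge2\ell$, so at most one of them is in $A_J$. Therefore $|A_J|\le\ell$. At least a fraction $(p-m\ell)/p=1/(\ell+1)$ of $[p]$ lies outside $\bigcup_JA_J$.

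*Part 3: Uncovered indices have large regret.* Draw $s$ and the $I_v$ uniformly, independently of each other and of $\omega$. There are finitely many instances. By Lemma C.1 and (5), with probability $1-o(1)$, the actual run of every component $i\in H_v$ satisfies
$$\varepsilon N_{i,2}+N_{i,3}/\beta_v\ge\varphi_iL/2,\tag{11}$$
where $\varphi_i$ is its scale.

Condition on $\omega$ and on an $s\notin\bigcup_JA_J$. For each $J$, fix a $v$ such that either (a) $(s,v,J)$ is not lazy, or (b) $(s-v,v,J)$ is lazy. In case (a), $I_v$ fails to test under $(s,v,J)$ with probability less than $1/(2m)$. By a union bound, with probability at least $1/2$, no such failure occurs for any $J$.

Suppose that no such failure occurs and that (11) holds. Let $J$ be the message actually sent.

- In case (a), $R_T/\mu^*\ge N_{I_v,3}\ge2^{s+\ell}L/4$.
- In case (b), at least $|H_v|/(2m)-1\ge2^\ell\beta_v$ components of type $(s-v,v)$ do not test. By (11), each has $\varepsilon N_{i,2}\ge2^sL/(4\beta_v)$. By (7), $R_T/\mu^*\ge2^{s+\ell}L/8$.

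By (10), in both cases $R_T\ge2^\ell C(\boldsymbol\mu)L/40$. Averaging over the instances,
$$\mathbb E\Big[\frac{R_T}{C(\boldsymbol\mu)L}\Big]\ge\frac{2^\ell}{80(\ell+1)}-o(1).$$
Thus one of the finitely many instances has an upper limit of at least $2^\ell/(80(\ell+1))$. Finally, $2^\ell\ge r/32$ and $\ell+1\le\log_2(2r)$. □

**Proof of Lemma 4.1.** By (3), $h$ is continuously differentiable, increasing and concave, with $h(0)=0$ and $h(1)=1$. Also by (3),
$$q(g)=\gamma-\frac{\rho(u-g)^2}{1-g}\qquad(0\le g\le u),\tag{12}$$
so $q$ is continuous and non-decreasing. The ratio $h(g)/g$ is non-increasing by concavity. The ratio $q(g)/g$ is non-increasing because $\rho\ge1$. Moreover, $q(g)\le g\le h(g)$, so $b_i\ge0$.

Fix $w\in(0,1]$ and let $M(w)=\langle\min\{\cdot,w\}\rangle_i$. For $\psi\in\{h,q\}$, the two monotonicity properties give
$$\psi(g)\ge\frac{\psi(w)}w\min\{g,w\}\qquad\text{for all }g\in[0,1].$$
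Hence $\langle\psi\rangle_i\ge\psi(w)M(w)/w$. On both branches of the definitions, $h(w)+(1-w)q(w)/w=1$. Therefore,
$$w\langle h\rangle_i+(1-w)\langle q\rangle_i\ge M(w).$$
This says that $M(w)-wb_i\le\langle q\rangle_i$, which also holds at $w=0$. Lemma C.3 gives $F_i(b_i)\le\langle q\rangle_i$. Adding $b_i$ gives the second claim. □

**Proof of Theorem 4.2.** Let $i$ have the largest budget, and let $\eta$ be a minimizer defining $\hat C$. By Lemmas C.3 and 4.1,
$$V\le b_i+\sum_lF_l(b_l)\le\langle h\rangle_i+\sum_{l\ne i}\langle q\rangle_l\le\sum_{\mathbf a}\eta_{\mathbf a}\Big(h(\hat g_{i,a_i})+\sum_{l\ne i}q(\hat g_{l,a_l})\Big).$$
The last step evaluates each minimum at the corresponding marginal of $\eta$. For $d\ge13$, Lemma C.4 gives $V\le\rho_d\hat C$.

For any $d$, we have $h(g)\le\min\{1,\rho g\}$ and $q(g)\le\min\{\gamma,g\}$. By (3), the expression in parentheses is at most $\rho\min\{1,\|\hat g_{\mathbf a}\|_1\}$. By (8), $V\le\frac e{e-1}\rho_d\hat C$. Lemma C.2 and Theorem 3.2 complete the proof. □

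**Proof of Theorem 4.3.** Work on the event $\mathcal E$ of Lemma C.2, with $T$ large. Given $\lambda\in\mathrm{Alt}_i(a_i^*)$, choose $j$ with $\lambda_j>\lambda_{a_i^*}$. Reset all coordinates other than $j$ and $a_i^*$ to those of $\mu_i$. The new point is still in $\mathrm{Alt}_i(a_i^*)$, and the reset coordinates contribute zero to its constraint.

Hence $\hat K_i$ is described by bounds on single coordinates and has a least element. Algorithm 1 selects this element, because $G_\eta(s)$ is non-decreasing in $\eta$.

We use the inequality of Lorentz (1953). If $c$ is smooth with $\partial_i\partial_lc\le0$ for $i\ne l$, and $G_1,\dots,G_d$ are step functions from a bounded interval to $[0,1]$, then replacing every $G_i$ by its non-increasing rearrangement does not increase $\int c(G_1,\dots,G_d)$.

Write a minimizer defining $\hat C$ as a joint schedule and sort each coordinate. Its cost does not increase. Then replace each marginal by the least element of $\hat K_i$. Since $c$ is non-decreasing, the cost again does not increase. Thus $V\le\hat C$, and Lemma C.2 and Theorem 3.1 apply. □

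**Proof of Theorem 4.4.** In this proof, including the definitions of $V$ and $\hat C$, let
$$c(g)=f(\mu_1^*,\dots,\mu_d^*)-f\big(\mu_1^*(1-g_1),\dots,\mu_d^*(1-g_d)\big),$$
so that $\Delta_{\mathbf a}=c(g_{\mathbf a})$. Identify sets with their indicator vectors. Then $c$ is a non-decreasing submodular set function, with $c(\emptyset)=0$ and $c_i:=c(\{i\})>0$. By multilinearity, $c(g)=\mathbb E[c(S_g)]$, where $S_g$ contains each $i$ independently with probability $g_i$.

Every $\mathbf a\ne\mathbf a^*$ has a positive gap. When $\mu_i$ is replaced by $\lambda\in\Lambda_i$, each pull of $a_i^*$ costs at least $\partial_if(\mu_1^*,\dots,\mu_d^*)(\max_j\lambda_j-\mu_i^*)>0$. These facts and the continuity of $c$ are all that Lemmas C.1 and C.2 use about the reward. Both lemmas therefore hold, with the factor $\mu^*$ omitted. So do the lower bound of Theorem 3.1 and the proof of Theorem 4.3. It remains to show that $V\le2\rho\hat C$.

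Order the components so that $b_1\ge\dots\ge b_d$. Let $w_i=c([i])-c([i-1])\ge0$ be the greedy weights of Edmonds (1970). By submodularity and telescoping, $\sum_{i\in S}w_i\le c(S)$ for every $S$, with equality for prefixes.

At time $s$, the set $S=\{i:b_i>s\}$ is a prefix. The cost at that time is at most $c(S)+\sum_{i\notin S}c_i\hat g_{i,\alpha_i(s)}$. Integrating and using Lemma 4.1,
$$V\le\sum_i\big(w_ib_i+c_iF_i(b_i)\big)\le\sum_i\big(w_i\langle h\rangle_i+c_i\langle q\rangle_i\big).\tag{13}$$

For every $g\in[0,1]^d$, we have $\sum_iw_ih(g_i)\le\rho\sum_iw_ig_i\le\rho\,c(g)$. Next, let $z_i=\min\{g_i,\gamma\}\ge q(g_i)$. For non-empty $S$, monotonicity gives $c(S)\ge\sum_{i\in S}c_i/|S|$. By Jensen's inequality,
$$c(g)\ge c(z)\ge\sum_ic_iz_i\,\mathbb E\Big[\frac1{1+|S_z\setminus\{i\}|}\Big]\ge\frac{\sum_ic_iz_i}{1+(d-1)\gamma}\ge\frac1\rho\sum_ic_iq(g_i).$$
Evaluating the minima in (13) at the marginals of a minimizer defining $\hat C$ gives $V\le2\rho\hat C$. □

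**Proof of Theorem 5.1.** Each $F_i$ is continuous and non-increasing, and each $B_J$ is closed and unbounded. So all minima in Algorithm 2 exist.

Since $\sum_iF_i(\bar b)\le\bar b$, every $b_i$ is at most $\bar b$. If $b_i<\bar b$, then $F_i(b_i)\le b_i\le2^{-\ell m}\bar b\le\bar b/d$. By Lemma C.3,
$$V\le\bar b+\sum_iF_i(\bar b)+d\cdot\frac{\bar b}d\le3\bar b.$$

If $W=0$, then $\bar b=0$. Otherwise, let $2^v\in[W,2W)$ with $v\in\mathbb Z$. Then $\bar b$ is uniform on $\{2^v,\dots,2^{v+\ell-1}\}$. In both cases, $\mathbb E_U[\bar b]\le2^{\ell+1}W/\ell$.

To bound $W$, let $\eta$ be a minimizer defining $\hat C$, and set
$$b_0=\sum_{\mathbf a:\|\hat g_{\mathbf a}\|_1\ge1}\eta_{\mathbf a},\qquad b'=\sum_{\mathbf a}\eta_{\mathbf a}\min\{1,\|\hat g_{\mathbf a}\|_1\}\ge b_0.$$
For every $w\in[0,1]$,
$$\sum_{\mathbf a}\eta_{\mathbf a}\min\{\hat g_{i,a_i},w\}-wb_0\le\sum_{\mathbf a:\|\hat g_{\mathbf a}\|_1<1}\eta_{\mathbf a}\hat g_{i,a_i}.$$
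By Lemma C.3, the right side bounds $F_i(b_0)$. Summing over $i$ gives $\sum_iF_i(b')\le\sum_iF_i(b_0)\le b'$. Hence $W\le b'\le\frac e{e-1}\hat C$, by (8).

Since $2^\ell<2r$ and $\ell\ge\frac12\log_2(2r)$,
$$\mathbb E_U[V]\le\frac{24e}{e-1}\cdot\frac r{\log_2(2r)}\,\hat C\le\frac{38r}{\log_2(2r)}\,\hat C.$$
Lemma C.2 and Theorem 3.4 complete the proof. □

### C.2. Technical Lemmas

**Lemma C.1** (Change of Measure). *Fix a consistent algorithm, a regular instance and $\lambda\in\Lambda_i$. Let $I=\sum_jN_{i,j}(\mu_{i,j}-\lambda_j)^2/(2\sigma^2)$. For every $\delta\in(0,1)$, $\mathbb P(I\le(1-\delta)L)\to0$. In particular, $\liminf_T\mathbb E[I]/L\ge1$.*

*Proof.* Let $\mathbb P'$ be the law of the run when $\mu_i$ is replaced by $\lambda$, and let $Q=\{N_{i,a_i^*}\ge T/2\}$. Under $\mathbb P'$, each pull of $a_i^*$ has regret bounded away from zero. Consistency gives $\mathbb P(Q^c)\to0$ and $\mathbb P'(Q)\le T^{-1+o(1)}$.

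The log-likelihood ratio is $I+Z$, where $Z=\sigma^{-2}\sum_t(\mu_{i,a_i(t)}-\lambda_{a_i(t)})\epsilon_i(t)$. Therefore,
$$\mathbb P\big(Q,\ I\le(1-\delta)L,\ Z\le\delta L/2\big)\le T^{1-\delta/2}\,\mathbb P'(Q)\to0.$$
For every real $\theta$, $\mathbb E[e^{\theta Z-\theta^2I}]=1$. Taking $\theta=\delta/4$ gives $\mathbb P(Z>\delta L/2,\ I\le L)\le T^{-\delta^2/16}$. Adding the three probabilities proves the claim. □

**Lemma C.2** (Tracking). *In Algorithm 1, let step 2 choose any admissible schedule for each component with $\hat K_i\ne\emptyset$. The choice may depend on the seed and on the step 1 data of all components. Then the algorithm is consistent.*

*Fix a regular instance, and let $\mathcal E=\{\max_i\|\hat\mu_i-\mu_i\|_\infty\le\tau/2\}$. For large $T$, all $\hat K_i$ are non-empty on $\mathcal E$. If, on $\mathcal E$, the average of $V$ over the seed is at most $\rho'\hat C$, then $\limsup_T\mathbb E[R_T]/L\le\rho'C(\boldsymbol\mu)$.*

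*Proof.* Throughout, $T$ is large, and constants may depend on the instance.

*Part 1: Consistency.* Let $\eta\in\hat K_i$ be the durations of $\alpha_i$. In step 3, arm $j\ne\hat a_i$ is pulled at least $\eta_jL-|\mathcal A|+\lfloor t_0/k_i\rfloor\ge\eta_jL$ times. Arm $\hat a_i$ is pulled at least $L^2=\eta_{\hat a_i}L$ times. Given the seed and step 1, these counts are fixed, and the new sample means are independent Gaussians.

If $\hat a_i$ is suboptimal, then $\mu_i\in\mathrm{Alt}_i(\hat a_i)$. The conditional probability of committing to $\hat a_i$ is then at most
$$\prod_j\exp\Big(-\frac{\eta_jL\,(|\mu_{i,j}-\hat\mu_{i,j}|-\tau)_+^2}{2\sigma^2}\Big)\le\frac1T.$$
So wrong commitments contribute $O(1)$ to the expected regret. Steps 1 and 3 last $O(L^3)$ rounds. A fresh run of UCB makes $O(L)$ suboptimal pulls in expectation (Lattimore and Szepesvári, 2020, Chapter 7). Hence $\mathbb E[R_T]=O(L^3)$ on every instance.

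*Part 2: Approximation of the benchmark.* Let the instance be regular. On $\mathcal E$, we have $\hat{\mathbf a}=\mathbf a^*$. Moreover, $c(\hat g_{\mathbf a})/c(g_{\mathbf a})\to1$ uniformly on $\mathcal E$ for every $\mathbf a\ne\mathbf a^*$.

Fix $\eta\in K_i$, $\delta>0$ and a vector $\eta'$ with $\eta'_j\ge(1+\delta)\eta_j+\delta$ for all $j$. We claim that $\eta'\in\hat K_i$ on $\mathcal E$ for all large $T$. Otherwise, along a sequence $T\to\infty$, there are $\lambda^T\in\mathrm{Alt}_i(a_i^*)$ with
$$L\big(|\lambda^T_{a_i^*}-\mu_i^*|-2\tau\big)_+^2+\sum_{j\ne a_i^*}\eta'_j\big(|\lambda_j^T-\mu_{i,j}|-2\tau\big)_+^2<2\sigma^2.$$
This sequence is bounded. Any limit point $\lambda$ has $\lambda_{a_i^*}=\mu_i^*$ and $\sum_j\eta_j'(\lambda_j-\mu_{i,j})^2\le2\sigma^2$. By regularity, $\lambda$ is in the closure of $\Lambda_i$. The same sum is then at least $(1+\delta)2\sigma^2$, a contradiction.

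Apply the claim to the marginals of $((1+\delta)\eta^*_{\mathbf a}+\delta)_{\mathbf a\ne\mathbf a^*}$, where $\eta^*$ solves (1). Since $\delta$ is arbitrary, $\mu^*\hat C\le C(\boldsymbol\mu)+o(1)$ uniformly on $\mathcal E$.

*Part 3: Regret.* Let $\mathcal E'$ be the event that all sample means of step 3 are within $\tau/2$ of the true means. Every sample mean uses at least $\lfloor t_0/k_i\rfloor$ samples, and $t_0\tau^2\ge L^{1/4}$. Thus $\mathcal E\cap\mathcal E'$ fails with probability $o(L^{-3})$.

On $\mathcal E\cap\mathcal E'$, every component commits to its best arm. By Part 1, the expected regret of step 4 is $O(1)$, and that of step 3 outside $\mathcal E$ is $o(1)$. The rotations cost $O(\sqrt L)$. On $\mathcal E$, since the schedules have a bounded number of pieces, they cost
$$\sum_t\Delta_{\boldsymbol\alpha(t/L)}\le L\int_0^\infty\Delta_{\boldsymbol\alpha(s)}\,ds+O(1)\le(1+o(1))L\mu^*V+O(1).$$
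Taking expectations and using Part 2 proves the claim. □

**Lemma C.3** (Budgets). *For all $b\ge0$,*
$$F_i(b)=\max_{w\in[0,1]}\big(\langle\min\{\cdot,w\}\rangle_i-wb\big).$$
*For the product reward, Algorithm 1 has $V\le\max_ib_i+\sum_iF_i(b_i)$.*

*Proof.* For every $w\in[0,1]$,
$$\sum_j\eta_j\min\{\hat g_{i,j},w\}=\int_0^\infty\min\{G_\eta,w\}\le wb+\int_b^\infty G_\eta.$$
Since $G_\eta$ is non-increasing, equality holds at $w=G_\eta(b^+)$. Hence
$$\int_b^\infty G_\eta=\max_{w\in[0,1]}\Big(\sum_j\eta_j\min\{\hat g_{i,j},w\}-wb\Big).$$
The expression in parentheses is continuous, affine in $\eta$ and concave in $w$. The minimax theorem on $\hat K_i\times[0,1]$ gives the first claim. For the second, use $c\le1$ before time $\max_ib_i$, and $c(g)\le\sum_ig_i$ afterwards. □

**Lemma C.4** (Pointwise Inequality). *For $d\ge13$ and $g\in[0,1]^d$,*
$$h(g_1)+\sum_{l=2}^dq(g_l)\le\rho\Big(1-\prod_{l=1}^d(1-g_l)\Big).$$

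*Proof.* Let $z=\prod_{l\ge2}(1-g_l)^{1/2}$. Let $\xi\in[0,u]$ be the average of $(u-g_l)_+$ over the $n^2$ indices $l\ge2$. We prove three bounds.

First,
$$h(g_1)+\rho(1-g_1)z^2\le1+\rho(z-u)_+^2.\tag{14}$$
The left side is non-decreasing in $z$, so we may assume $z\ge u$. By (3), at the point $u/z\in[u,1]$, the function $h$ has value $1+\rho u^2-\rho uz$ and slope $\rho z^2$. Concavity gives $h(g_1)\le1+\rho u^2-2\rho uz+\rho z^2g_1$, which is (14).

Second, (12) implies $q(g)\le\gamma-\rho(u-g)_+^2$. By Jensen's inequality and (3),
$$\sum_{l\ge2}q(g_l)\le\rho-1-\rho n^2\xi^2.\tag{15}$$

Third, we show that
$$z\le u+n\xi.\tag{16}$$
Since $1-g_l\le1-u+(u-g_l)_+$, the AM–GM inequality gives $z\le(1-u+\xi)^{n^2/2}$. This bound is convex in $\xi$, so it suffices to compare it with $u+n\xi$ at the endpoints of $[0,u]$.

At $\xi=u$, both equal $1$. At $\xi=0$, we need $\frac{n^2}2\log(1+1/n)\ge\log(n+1)$. As $\log(1+1/n)\ge2/(2n+1)$, it is enough that
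$$\frac{n^2}{2n+1}\ge\log(n+1).$$
At $n=\sqrt{12}$, the left side exceeds $1.51$ and the right side is below $1.50$. For larger $n$, the derivative of the left side is at least $4/9$, and that of the right side is below $1/4$. This proves (16).

Adding (14) and (15), and using (16), gives $h(g_1)+\sum_{l\ge2}q(g_l)+\rho(1-g_1)z^2\le\rho$. This is the claim. □
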